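# On the Co-location of Concurrent Proposers Who Also Attest: A Short Proof on the Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** Babel, Milionis, and Xue introduced a location game for blockchains with multiple concurrent proposers. Validators choose points of the unit interval, and each transaction goes to those who can relay it to a two-thirds quorum of validators soonest. Their main theorem concerns the basic game, with no preconfirmations or faster intervalidator connections. If there are at least four validators and the user distribution has full support, the pure equilibria are exactly the configurations in which all validators share one location. We give a short, self-contained proof that treats all block times at once. Two applications of one counting lemma replace the original case analysis, and a containment of intervals replaces the explicit computation of market shares. With $n$ validators, the proof works for every quorum size $m$ with $n/2+1\le m\le n-1$.

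## 1 Introduction

A blockchain whose validators all run in one region is exposed to that region's outages and regulators. One hope for protocols with multiple concurrent proposers (MCP) is that competition for nearby users will pull validators apart. However, a proposer must also deliver each transaction to a quorum, and this pulls validators together.

Babel, Milionis, and Xue [BMX26] showed that the second force prevails in their basic model, where the proposers themselves form the quorums. It is easy to see that co-location is an equilibrium. Their proof that no other pure equilibrium exists is much longer. It narrows the candidates to one family through a case analysis, and then computes market shares in that family over many ranges of user locations and block times. The conclusion does not depend on the block time, which raises the following question.

**Question 1.** *Can the co-location theorem be proved without computing market shares?*

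It can. Our proof only compares intervals and counts the validators inside them.

**Theorem 1.1** (Informal; see Theorem 3.1). *Suppose $n$ validators on the unit interval both propose and attest, users have full support and care only about time to inclusion, and all messages travel at one speed. For every block time and every quorum size between $n/2+1$ and $n-1$, the pure equilibria are exactly the co-located configurations.*

### 1.1 Model

Distance stands for latency. A validator's *quorum radius* is the time she needs to reach $m$ validators, counting herself. Her time to inclusion for a user is her distance to that user plus her quorum radius. Sophisticated users compare these times exactly, while retail users compare only the blocks in which a transaction would land. Each validator wants as large a share of the transactions as possible.

### 1.2 Results

We reprove Theorem 3.1 of [BMX26] in full. The proof covers every $n\ge4$, both kinds of users, every block time, and every user distribution of full support, including those with atoms. It relies on no outside result. Three changes make it short.

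1. **Transactions are compared one at a time.** This removes the integral formula for retail market shares, the analysis of its equality cases, and the limit that recovers sophisticated users.
2. **One counting lemma, applied twice, gives all the structure we need.** Together with a reflection, it shows that an equilibrium that is not co-located has more than $n-m$ validators at each of its two outermost locations.
3. **One deviation rules out all such configurations.** Any validator can make herself weakly fastest for every user at once, and she then earns more than $1/n$. This replaces both market share computations of [BMX26], the one for $n\ge5$ and the one for $n=4$.

The other theorems of [BMX26] concern different games, with separate attesters, preconfirmations, or faster connections. We do not treat them.

### 1.3 Related Work

#### 1.3.1 The Original Proof

The model and the theorem for $m=\lfloor 2n/3\rfloor+1$ are due to [BMX26]. Appendices B and C of that paper contain the only earlier proof that we know of. We keep the following ideas from it:

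- the argument that co-location is an equilibrium;
- the principle that a validator profits from reducing her own radius if she reduces nobody else's, with the strict gain found just past the edge of her market;
- the plan of starting at the leftmost validator and passing to a validator whose radius depends on her.

Clusters of size $n-m+1$ at both ends are also the exceptional case in that proof. What is new here is the counting argument in Lemmas B.2 and B.3 and the dominating deviation in Lemma B.4. For $n=4$, that deviation coincides with one that [BMX26] evaluate by computation.

Three further ingredients are standard. Viewing a weighted point as a ball is customary for additively weighted Voronoi diagrams (see [Aur91]). That a quorum meets every set of $n-m+1$ nodes is the usual intersection argument from fault-tolerant computing (see [MR98]). Comparing a deviation with the average share $1/n$ is common in location games, and [BMX26] do so for their other results.

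#### 1.3.2 Hotelling Spatial Competition

Deleting the quorum radius from the model leaves the location game of Hotelling [Hot29]. Eaton and Lipsey [EL75] studied it with many firms and found dispersed equilibria. Anshelevich, Lin, and Prisament [ALP26] let clients divide their distance to a location by the number of facilities there. With uniform clients, co-location at the center is then an equilibrium, but dispersed equilibria exist as well.

#### 1.3.3 Geographic Decentralization

Yang et al. [YÖWZ25] show how Ethereum's block-building regimes make validator rewards depend on location. Öz et al. [ÖWC+26] model concurrent builders by a coverage game and study its welfare. Moallemi et al. [MPRS26] derive proposers' payoffs from an auction with geographically dispersed information, and they find an incentive to separate. The payoffs in these papers differ from the ones studied here.

## 2 Model

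We use the basic model of [BMX26], which is the case $\alpha=\mu=1$ in their notation. There are $n$ validators, and a quorum consists of any $m$ of them. We write $f=n-m$ and assume that $n/2+1\le m\le n-1$, or equivalently
$$1\le f\le m-2. \tag{1}$$
The quorum size $m=\lfloor 2n/3\rfloor+1$ of [BMX26] qualifies for every $n\ge4$, because then $\lfloor 2n/3\rfloor\ge(2n-2)/3\ge n/2$ and $2n/3+1<n$.

In a configuration $v\in[0,1]^n$, validator $i$ has quorum radius
$$D_i=\min_{S\subseteq[n]:\,|S|=m}\ \max_{j\in S}|v_i-v_j|.$$
Her time to inclusion for a user at $u$ is
$$L_i(u)=|u-v_i|+D_i.$$
We call $i$ *fastest* at $u$ if $L_i(u)\le L_j(u)$ for all $j$, so several validators can be fastest at the same point.

Users follow a probability measure $\nu$ on $[0,1]$. Throughout, $\nu$ has *full support*: every nonempty open subinterval has positive mass.

### 2.1 Sophisticated Users

When users are sophisticated, a transaction from $u$ is divided equally among the validators who are fastest at $u$. This case is denoted by $\Delta=0$.

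### 2.2 Retail Users

With block time $\Delta>0$, a transaction is a pair $(u,\tau)$, where the sending time $\tau$ is uniform on $[0,\Delta)$ and independent of $u$. Validator $i$ can place it in block $\rho_\tau(L_i(u))$, where
$$\rho_\tau(\ell)=\lceil(\ell+\tau)/\Delta\rceil.$$
The validators in $S_\tau(u)=\arg\min_i\rho_\tau(L_i(u))$ *win* the transaction and divide it equally. The others *lose* it.

For $\Delta=0$ we set $\rho_\tau(\ell)=\ell$ and let $\tau$ be a dummy variable. The same notation then describes sophisticated users.

### 2.3 Equilibrium

For every $\Delta\ge0$, the market share of validator $i$ is
$$M_i(v)=\int_{[0,1]}\mathbb E_\tau\!\left[\frac{\mathbf 1(i\in S_\tau(u))}{|S_\tau(u)|}\right]\mathrm d\nu(u).$$
These shares sum to $1$. A configuration is a *pure equilibrium* if no validator can strictly raise her share by changing only her own location. Such a move may change every quorum radius. Primes denote quantities after the move.

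## 3 Results

This section states the theorem and explains the ideas. Appendices A and B give the complete proof.

### 3.1 Quorum Intervals Determine Time to Inclusion

Define the *quorum interval* of validator $i$ by
$$B_i=[a_i,b_i]=[v_i-D_i,\ v_i+D_i]\subseteq\mathbb R.$$
We say that an interval *holds* the validators located in it, and we count co-located validators separately. Then $B_i$ is the smallest closed interval centered at $v_i$ that holds at least $m$ validators.

The time $L_i(u)$ is the distance from $u$ to the farther endpoint of $B_i$. So if one quorum interval lies inside another, its owner is weakly faster for every user. We use this in two ways. A small step can put a validator's new interval inside her old one. A jump can sometimes put it inside everyone else's.

### 3.2 Co-location

**Theorem 3.1.** *Consider the game of Section 2 with $n/2+1\le m\le n-1$, any $\Delta\ge0$, and any $\nu$ of full support. Its pure equilibria are exactly the configurations with $v_1=\dots=v_n$. In particular, this holds for $n\ge4$ and $m=\lfloor2n/3\rfloor+1$.*

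Suppose that a small step would shrink a validator's interval. At equilibrium, the step must also shrink a peer's interval. This requires at least $m-1$ validators strictly ahead of her in the direction of the step.

If at most $f$ validators occupy the leftmost location, we apply this observation to one of them and then to the peer she would help. The outcome is that a whole quorum lies in the left half of the occupied range. The mirror argument shows that this is impossible, so each end has at least $f+1$ validators.

Now every quorum interval must reach the right end. A validator from elsewhere can jump to the center of the span of her $m-1$ rightmost peers, and her interval then lies inside all the others. For example, let $n=5$, $m=4$, and $v=(0,0,\frac12,1,1)$. If a validator at $0$ jumps to $\frac34$, the intervals become the following.

| Location | $0$ | $\frac12$ | $\frac34$ (the mover) | $1$ |
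|---|---|---|---|---|
| Quorum interval | $[-1,1]$ | $[0,1]$ | $[\frac12,1]$ | $[\frac12,\frac32]$ |

The mover wins every transaction and does not always share it with everyone, so she earns more than $1/n$. Every validator has such an option, and this is incompatible with equilibrium.

## AI Usage

This paper, including its proofs, was written by Claude, an AI model. The proofs use no computer calculation and have not been machine-checked.

## Appendix A: Quorum Radius

### A.1 Two Structural Lemmas

The first lemma is the only place where the block time enters.

**Lemma A.1.** *Fix a user location $u$.*

*(a) If $j$ wins $(u,\tau)$ and $L_i(u)\le L_j(u)$, then $i$ wins it too. In particular, a validator who is fastest at $u$ wins for every $\tau$.*

*(b) A validator who is not fastest at $u$ loses with positive probability over $\tau$.*

*(c) If a move results in $L_i'(u)\le L_i(u)$ and $L_j'(u)\ge L_j(u)$ for all $j\ne i$, then $i$'s share of $(u,\tau)$ does not fall for any $\tau$.*

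*Proof.* Part (a) holds because $\rho_\tau$ is nondecreasing. The same fact gives (c): if $i$ won before the move, then she still wins, and everyone who lost still loses.

Part (b) is immediate for $\Delta=0$. For $\Delta>0$ and $r<s$, we have $\rho_\tau(r)<\rho_\tau(s)$ whenever $[r+\tau,s+\tau)$ contains a multiple of $\Delta$. This event has probability $\min\{1,(s-r)/\Delta\}>0$. ∎

**Lemma A.2.** *In every configuration, the following hold for each validator $i$.*

*(a) The interval $[a_i,b_i]$ holds at least $m$ validators, and $(a_i,b_i)$ holds at most $m-1$.*

*(b) $L_i(u)=\max\{u-a_i,\ b_i-u\}$. Hence $B_i\subseteq B_j$ implies $L_i\le L_j$ everywhere.*

*(c) Validator $i$ is fastest at $v_i$.*

*Proof.* Parts (a) and (b) restate the definitions of $D_i$ and $L_i$. For (c), the closed interval of radius $|v_i-v_j|+D_j$ around $v_i$ contains $B_j$, so it holds at least $m$ validators. Thus $L_i(v_i)=D_i\le L_j(v_i)$. ∎

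### A.2 Shrinking a Quorum Interval Is Profitable

**Lemma A.3.** *Let $\varepsilon>0$, and suppose that $J=[a_i+2\varepsilon,\ b_i]$ holds at least $m$ validators, including $i$. Then moving to $v_i+\varepsilon$ either strictly increases $i$'s market share or strictly decreases another validator's quorum radius.*

*Proof.* By Lemma A.2(a), some validator $k$ is located at $b_i$. The new location is the midpoint of $J$, and it is feasible because $v_i<v_i+\varepsilon\le b_i=v_k\le 1$. After the move, $J$ still holds at least $m$ validators. So $B_i'\subseteq J$, and for all $u$,
$$L_i'(u)\le\max\{u-a_i-2\varepsilon,\ b_i-u\}\le L_i(u). \tag{2}$$
Suppose that no other radius decreases, so $L_j'\ge L_j$ for all $j\neq i$. By Lemma A.1(c), there is no transaction of which $i$'s share falls.

It remains to find a strict gain. Before the move, $i$ is fastest at $v_i$ by Lemma A.2(c). She is not fastest at $b_i$, because $J$ holds a quorum and so
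$$L_k(b_i)=D_k\le b_i-a_i-2\varepsilon<L_i(b_i).$$
By continuity, there is a largest $t\in[v_i,b_i]$ at which she is fastest, and $t<b_i$. Let $I=(t,\min\{t+\varepsilon,b_i\})$. For $u\in I$ and $j\ne i$,
$$L_i'(u)\ \le\ L_i(t)-(u-t)\ \le\ L_j(t)-(u-t)\ \le\ L_j(u)\ \le\ L_j'(u).$$
The first inequality follows from (2) and $\varepsilon\ge u-t$. The third holds because $L_j$ is 1-Lipschitz.

So at every $u\in I$, validator $i$ is fastest after the move but not before it. By Lemma A.1(a) and (b), her share of $(u,\tau)$ rises from zero to a positive amount with positive probability. Since $\nu(I)>0$, her market share strictly increases. ∎

## Appendix B: Co-location

### B.1 Proof Overview

Theorem B.1 is the easy direction of Theorem 3.1, and Theorem B.5 is the converse. For the converse, Lemmas B.2 and B.3 use small steps to force a cluster at each end, and Lemma B.4 supplies the jump.

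We often use the reflection $x\mapsto1-x$, applied to validators and users together. It preserves market shares, equilibria, and full support. For sorted configurations it exchanges ranks $i$ and $n+1-i$, and in particular ranks $f+1$ and $m$.

### B.2 Proof of Theorem 3.1

#### B.2.1 Sufficiency of Co-location

**Theorem B.1** ([BMX26]). *Under the assumptions of Theorem 3.1, every co-located configuration is a pure equilibrium.*

*Proof.* When all validators are at $x$, each earns $1/n$. Suppose that $i$ moves. Her $n-1\ge m$ peers all have quorum interval $\{x\}$, and $B_i'$ contains $x$ because $m\ge2$. By Lemmas A.2(b) and A.1(a), any transaction that she wins is won by all $n$ validators. She therefore earns at most $1/n$. ∎

#### B.2.2 Necessity of Co-location

**Lemma B.2.** *Let $v$ be a pure equilibrium, and let $i$ be a validator.*

*(a) If $(a_i,b_i]$ holds at least $m$ validators, then there is a $j$ such that $a_j=v_i$ and $(a_j,b_j)$ holds exactly $m-1$ validators.*

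*(b) If $[a_i,b_i)$ holds at least $m$ validators, then there is a $j$ such that $b_j=v_i$ and $(a_j,b_j)$ holds exactly $m-1$ validators.*

*Proof.* By reflection it suffices to prove (a). Choose $\varepsilon>0$ so small that $(a_i,a_i+2\varepsilon)$ holds no validator and $(v_i,v_i+\varepsilon)$ contains none of the points $a_1,\dots,a_n$. Then $[a_i+2\varepsilon,b_i]$ holds the same validators as $(a_i,b_i]$, and $i$ is among them. Since $v$ is an equilibrium, Lemma A.3 shows that moving $i$ to $v_i+\varepsilon$ results in $D_j'<D_j$ for some $j\ne i$.

The open interval $(a_j,b_j)$ holds at most $m-1$ validators before the move. It contains $B_j'$, so it holds at least $m$ afterward. Only $i$ moved, so it held exactly $m-1$ and she entered it from the left. Hence $v_i\le a_j<v_i+\varepsilon$, and $a_j=v_i$ by the choice of $\varepsilon$. ∎

**Lemma B.3.** *If $v_1\le\dots\le v_n$ is a pure equilibrium with $v_1<v_n$, then $v_1=v_{f+1}$ and $v_m=v_n$.*

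*Proof.* Let $c=(v_1+v_n)/2$. We first show that
$$v_1<v_{f+1}\quad\Longrightarrow\quad v_{m-1}<c\ \text{ and }\ v_m\le c. \tag{3}$$

Assume $v_1<v_{f+1}$. At most $f<m$ validators are at $v_1$, so $a_1<v_1$ and $(a_1,b_1]$ holds at least $m$ validators. Lemma B.2(a) gives a $j$ such that $a_j=v_1$ and $(v_1,b_j)$ holds exactly $m-1$ validators. The interval $(v_1,v_n]$ holds the $m$ validators $f+1,\dots,n$, so $b_j\le v_n$. Therefore $v_j=(a_j+b_j)/2\le c$.

Counting validator $1$ as well, $[a_j,b_j)$ holds at least $m$ validators. Lemma B.2(b), applied to $j$, gives an open interval with right endpoint $v_j$ that holds $m-1$ validators. Hence $v_{m-1}<v_j$ and $v_m\le v_j$, which proves (3).

It follows that $v_{f+1}<c$ in all cases: either $v_{f+1}=v_1$, or (1) and (3) give $v_{f+1}\le v_{m-1}<c$. By reflection, $v_m>c$ in all cases. So the conclusion of (3) is false, and therefore $v_1=v_{f+1}$. Reflecting again gives $v_m=v_n$. ∎

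**Lemma B.4.** *Let $x<y$. Suppose that all validators lie in $[x,y]$, with at least $f+1$ at each endpoint. Then every validator has a location at which she earns more than $1/n$ while her peers stay in place.*

*Proof.* Fix a validator $i$. By reflection we may assume $v_i\ne y$, so at least $f+1$ of her peers are at $y$. Let $w_1\le\dots\le w_{n-1}$ be the locations of her peers. The interval $J=[w_{f+1},\,y]$ holds at least $n-1-f=m-1$ of them. Place $i$ at the midpoint of $J$, so that $B_i'\subseteq J$.

Every quorum interval $B_j'$ leaves out at most $f$ validators. It therefore contains $y$ and one of $w_1,\dots,w_{f+1}$, which gives
$$B_i'\subseteq J\subseteq B_j'\qquad\text{for all }j.$$
By Lemma A.2(b), validator $i$ is now fastest everywhere. She thus receives at least $1/n$ of every transaction.

Since $f+1\ge2$, some peer $j$ is at $x$, and $D_j'\ge y-x$ because $y\in B_j'$. As $B_i'\subseteq[x,y]$, every $u\in(x,y)$ satisfies
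$$L_i'(u)\le y-x<L_j'(u).$$
By Lemma A.1(b), at each such $u$ this peer loses with positive probability, and $i$ then receives at least $1/(n-1)$. Since $\nu((x,y))>0$, her market share exceeds $1/n$. ∎

**Theorem B.5.** *Under the assumptions of Theorem 3.1, every pure equilibrium is co-located.*

*Proof.* Suppose that a pure equilibrium $v$ is not co-located. By Lemma B.3, it satisfies the hypothesis of Lemma B.4. No validator can gain by moving, so $M_i(v)>1/n$ for every $i$. This contradicts $\sum_iM_i(v)=1$. ∎

Theorems B.1 and B.5 together prove Theorem 3.1.
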